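# Speed limits for structured router management with multiple time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a congested router can converge in the linearized TCP/AQM model of Ariba, Gouaisbaut and Labit. Let $h$ and $\bar\tau$ be the shortest and the mean round trip time. For any number of sources, no static linear feedback has a decay rate above $\big(2.71+\frac43\ln(\bar\tau/h+\frac12)\big)/h$. Conversely, suppose that enough sources with round trip $h$ and distinct rates join a fixed set of longer ones. Then the structured two-gain feedback of those authors reaches any rate below $1/h$, however long the other round trips are. Finally, we give networks with round trip ratio $R\ge4$ on which all gains certified by their quadratic separation condition have rate at most $(2\ln R+O(1))/\tau_{\max}$. With enough sources, other gains of the same structure reach $R/\tau_{\max}$.

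## 1 INTRODUCTION

An active queue management (AQM) scheme regulates the queue of a router by dropping packets, and each TCP source reacts after its own round trip time (RTT). Fluid models [2] turn this mechanism into a feedback loop with several delays. Stabilizing schemes have been designed for a common RTT [3] and for heterogeneous sources [4], [5], the last with delay compensation in the router. Ariba, Gouaisbaut and Labit [1] keep both forward and backward delays and use only two static gains per source. They compute these gains by quadratic separation [6] and observe a fast response in simulation. How fast such a law can be is left open.

Optimal decay rates are known for small systems. A scalar loop with delay $\tau$ has optimal rate $1/\tau$ [7], a fact used for rate control with a common RTT in [8]. Multiple dominant roots give rates for second order loops [9] and for scalar loops with two delays [11]. Necessary conditions for single-delay plants with real poles are derived in [10]. For mixed RTTs, Reynier [12] remarks that short connections weigh most in the tuning of RED. We know of no earlier bound that covers arbitrary gains and arbitrarily many sources with unequal delays.

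One might expect the longest RTT to set the speed, since the mode of every source must be moved. We prove three results about the linearized model which point instead to the shortest RTT $h$.

- Every linear AQM with finite memory, structured or not, obeys an explicit speed limit that does not grow with the number of sources (Theorem 1).
- Given enough short sources with distinct rates, the law of [1] reaches the order $1/h$ (Theorem 2). In the many-source limit of Corollary 1 it is within a factor two of the bound. One stored sample per source closes this gap as the sampling lag tends to zero.
- On a family with two RTTs, the design condition of [1] certifies only the logarithm of the attainable rate, measured per longest RTT (Theorem 3).

Theorem 2 is an existence result, and we do not estimate the number of sources it needs.

The bound combines the Hermite–Biehler inequality [13] with a trace identity in the spirit of the Poisson–Newton formula [14]. The construction uses the logarithmic interpolation of strong stabilization [15] and a density argument akin to those of ensemble control [16].

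Section 2 recalls the model. Section 3 derives the bound and Section 4 constructs the gains. Section 5 treats the example.

## 2 NETWORK DYNAMICS

A router of capacity $C$ serves $N$ sources. Source $i$ has $\eta_i>0$ sessions, each with equilibrium rate $x_i$. Its RTT is $\tau_i=\tau_i^f+\tau_i^b>0$ and its window is $W_i=x_i\tau_i$. The shares $\rho_i=\eta_ix_i/C$ sum to one. Put

$$\alpha_i=\frac{2W_i}{(2+W_i^2)\tau_i},\qquad r_i=\frac{\rho_i}{\tau_i},\qquad \varepsilon_i=\frac1{\tau_i^2}+\frac{x_i^2}2,\qquad h=\min_i\tau_i .$$

Bars denote averages over the $N$ sources. Note that

$$0<\alpha_i\le\frac1{\sqrt2\,h},\qquad \sum_i r_i\le\frac1h. \tag{1}$$

After substitution of the equilibrium relations, the linear model [1, eq. (4)] for the rates, the queue length $b$ and the drop probabilities $p_i$ reads

$$\delta\dot x_i=-\alpha_i\delta x_i-\frac{x_i}{C\tau_i}(\delta\dot b+\alpha_i\delta b)-\varepsilon_i\,\delta p_i(t-\tau_i^b),\qquad \delta\dot b=\sum_i\eta_i\,\delta x_i(t-\tau_i^f).$$

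The router measures $\delta b$ and the arrival rates $y_i(t)=\eta_i\delta x_i(t-\tau_i^f)$. Write $u_i=\eta_i\varepsilon_i\delta p_i$. An *AQM with memory* $M\ge0$ is a law

$$u(t)=\int_{[0,M]}dK(t')\,(y,\delta b)(t-t'),$$

where $K$ is a finite real matrix measure. The case $M=0$ contains every static linear feedback. Controllers with an internal state are not included. Two structured laws are of interest:

$$u_i=g_iy_i(t)+c_i\delta b(t), \tag{SF}$$

$$u_i=g_iy_i(t)+g_i'y_i(t-M)+c_i\delta b(t),\qquad M>0. \tag{SF2}$$

Law (SF) is that of [1], with rescaled gains.

With $\hat K$ the Laplace transform of $K$, the characteristic function is

$$\Delta(s)=\det\left(\begin{bmatrix}\operatorname{diag}(s+\alpha_i)&\big(r_i(s+\alpha_i)e^{-s\tau_i^f}\big)_i\\-1\ \cdots\ -1&s\end{bmatrix}+\begin{bmatrix}\operatorname{diag}(e^{-s\tau_i})\hat K(s)\\0\end{bmatrix}\right). \tag{2}$$

The *decay rate* is $\sigma=-\sup\{\Re s:\Delta(s)=0\}$. For the structured laws,

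$$\Delta=\prod_iD_i\cdot\Big(s+\sum_i\frac{B_i}{D_i}\Big), \tag{3}$$

where

$$D_i=s+\alpha_i+(g_i+g_i'e^{-sM})e^{-s\tau_i},\qquad B_i=r_i(s+\alpha_i)e^{-s\tau_i^f}+c_ie^{-s\tau_i},$$

and $g_i'=0$ for (SF). For $K=0$, the characteristic function is

$$\Delta_0=q(s)\prod_i(s+\alpha_i),\qquad q(s)=s+\sum_ir_ie^{-s\tau_i^f}.$$

## 3 A SPEED LIMIT FOR EVERY AQM WITH FINITE MEMORY

This section bounds $\sigma$ from above. Choose the time unit so that $h=1$, and put $T=N(\bar\tau+M)$.

Row $i$ of (2) contains no delay above $\tau_i+M$, and the last row contains none. Hence

$$\Delta(s)=s^{N+1}+\sum_{k=0}^Ns^k\int_{[0,T]}e^{-st}\,d\nu_k(t) \tag{4}$$

for finite real measures $\nu_k$. Every term involving a gain has a factor $e^{-s\tau_i}$. So $\Delta-\Delta_0$ is a sum of the same kind, without the term $s^{N+1}$ and with measures supported in $[1,T]$.

Suppose that $\sigma>\bar\alpha+2$, and fix $\lambda\in[\bar\alpha+2,\sigma)$. On $\Re s\ge-\lambda$ the function $\Delta$ has no zero, and by (4) its modulus is comparable to $(1+|s|)^{N+1}$.

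**A positivity property.** Let $E(w)=e^{Tw/2}\Delta(w-\lambda)$. By (4), the quotient $E(-w)/E(w)$ is analytic and bounded on $\Re w\ge0$. It has modulus one on the imaginary axis, so it has modulus at most one throughout. Thus $|E(-\xi+\mathrm i\omega)|\le|E(\xi+\mathrm i\omega)|$ for $\xi\ge0$. Differentiating at $\xi=0$ gives

$$\Re\frac{\Delta'}{\Delta}(-\lambda+\mathrm i\omega)\ge-\frac T2\qquad(\omega\in\mathbb R). \tag{5}$$

**What the gains cannot change.** On $\Re s\ge-\lambda$ we have $\Delta'/\Delta=O(1/(1+|s|))$. By the Paley–Wiener theorem, it is the Laplace transform of a real function $\psi$ with $e^{\lambda t}\psi\in L^2(0,\infty)$.

In a far right half-plane, $\Delta'/\Delta-\Delta_0'/\Delta_0=O(e^{-\Re s}/|s|)$. By the same theorem, the inverse transform of this difference vanishes on $(0,1)$. Therefore

$$\psi(t)=\sum_ie^{-\alpha_it}+\psi_q(t)\qquad\text{for almost all }t\in(0,1), \tag{6}$$

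where $\psi_q$ is the inverse transform of $q'/q$.

To estimate $\psi_q$, let $v$ be the inverse transform of $1/q$. It vanishes for $t<0$, starts at $v(0)=1$, and solves $\dot v=-\sum r_iv(t-\tau_i^f)$. While $v\ge0$ it is nonincreasing, so (1) gives $1-t\le v\le1$ on $[0,1]$. Moreover

$$\psi_q(t)=v(t)-\sum_ir_i\tau_i^fv(t-\tau_i^f)=1-\sum_{i:\,\tau_i^f\le t}r_i\Big(\int_0^{t-\tau_i^f}\!v+\tau_i^fv(t-\tau_i^f)\Big).$$

Each bracket lies in $[0,t]$. Hence

$$1-t\le\psi_q(t)\le1\qquad(0<t<1). \tag{7}$$

**A test function.** The function $f(t)=\sqrt{12}\,(t-\frac12)$ on $[0,1]$ has autocorrelation

$$\kappa(t)=1-3t+2t^3=(1-t)(1-2t-2t^2),\qquad 0\le t\le1.$$

Plancherel's identity and (5) yield

$$\int_0^1e^{\lambda t}\psi\kappa\,dt=\frac1{2\pi}\int_{\mathbb R}\Re\frac{\Delta'}{\Delta}(-\lambda+\mathrm i\omega)\,|\hat f(\mathrm i\omega)|^2d\omega\ge-\frac T2. \tag{8}$$

The sources contribute to (8) through

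$$\Psi(\beta)=-2\int_0^1e^{\beta t}\kappa\,dt=\sum_{k\ge1}m_k\frac{\beta^k}{k!},\qquad m_k=\frac{6k}{(k+1)(k+2)(k+4)}.$$

This function is convex on $[0,\infty)$, and integration by parts gives $\Psi(2)=1$. The inequality $m_{k+1}\ge\frac34m_k$ reduces to $k^3-9k+16\ge0$, which holds for $k\ge1$. Hence $\Psi'\ge\frac34\Psi$ on $[0,\infty)$, and

$$\Psi(\beta)\ge e^{3(\beta-2)/4}\qquad(\beta\ge2). \tag{9}$$

For the queue term, (7) gives $\psi_q\kappa\le\tilde\kappa:=(1-t)\kappa+t\kappa^+$. Since $\kappa^+\le(1-2t)^+$,

$$\int_0^1\tilde\kappa\le\frac14,\qquad\int_0^1t\tilde\kappa\le-\frac1{60}+\frac1{96}<0 .$$

The function $\tilde\kappa$ changes sign once, from positive to negative, at some $t_0$. So $\int t^k\tilde\kappa\le t_0^{k-1}\int t\tilde\kappa<0$ for all $k\ge1$. Expanding the exponential gives $\int_0^1e^{\lambda t}\psi_q\kappa\le\frac14$.

Inserting (6) into (8) now yields

$$\sum_i\Psi(\lambda-\alpha_i)\le T+\frac12 .$$

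All the arguments are positive by (1). Jensen's inequality and (9) give $e^{3(\lambda-\bar\alpha-2)/4}\le\bar\tau+M+\frac1{2N}$. Let $\lambda$ increase to $\sigma$ and restore the time unit. The case $\sigma\le\bar\alpha+2$ needs no argument, so we have proved the following.

**Theorem 1.** *For every network and every AQM with memory $M\ge0$,*

$$\sigma\le\bar\alpha+\frac1h\left[2+\frac43\ln\Big(\frac{\bar\tau+M}h+\frac1{2N}\Big)\right].$$

**Remark 1.** The bound in the abstract follows from (1) with $M=0$. For the RTTs and rates of the example in [1] (150, 250 and 350 ms, and 83.33 packets/s), no static gains give a rate above $19.3\ \mathrm s^{-1}$.

## 4 APPROACHING THE LIMIT: DESIGN OF A STRUCTURED AQM

We now show that the short sources can act together as a dynamic compensator for all the others.

**Assumption A.** An infinite list of sources is given, with fixed delays and equilibrium rates. All but finitely many have the smallest RTT $h$, and these have pairwise distinct rates. The $N$-th network consists of the first $N$ sources, with arbitrary positive shares that may depend on $N$.

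The rates may differ as little as one likes, by the service differentiation of [1, Remark 2]. The short sources may also carry an arbitrarily small part of the traffic. Put $\alpha=\liminf\alpha_i$ and

$$\lambda_*=\frac1h\ \text{ for (SF)},\qquad \lambda_*=\frac1h+\frac1{h+M}\ \text{ for (SF2)}.$$

The starting point is a known property of a single loop [7], [11]. We include a proof.

**Lemma 1.** *There are real $\gamma,\gamma'$, with $\gamma'=0$ for (SF), such that $D_*(s)=s+(\gamma+\gamma'e^{-sM})e^{-sh}$ has no zero with $\Re s>-\lambda_*$.*

*Proof.* Let $\varphi(w)=(w-1+e^{-w})/w^2$. Since $w\varphi(w)=1-\int_0^1e^{-wt}dt$ and $\varphi(0)=\frac12$, it has no zero on $\Re w\ge0$. For (SF), take $D_*=h^{-1}w^2\varphi(w)$ with $w=hs+1$.

For (SF2), put $w=s+\lambda_*$ and

$$D_*=\frac{h(h+M)}M\,w^2\big[\varphi(hw)-\varphi((h+M)w)\big].$$

Expanding shows that this has the required form. The function $\chi=w\varphi'/\varphi$ is analytic and bounded on $\Re w\ge0$. For real $\omega\neq0$, direct calculation gives

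$$\Re\chi(\mathrm i\omega)=-\frac{2\big(\omega\cos\frac\omega2-2\sin\frac\omega2\big)^2}{|\mathrm i\omega-1+e^{-\mathrm i\omega}|^2}\le0 .$$

Hence $\Re\chi<0$ on $\Re w>0$. For such $w$, the modulus $|\varphi(tw)|$ is strictly decreasing in $t>0$, so $D_*\ne0$. ∎

Fix $0<\lambda<\lambda'<\alpha+\lambda_*$. Put $H=\{\Re s\ge-\lambda\}$ and $\Lambda=s+\lambda'+1$. Let $\mathcal A$ be the space of functions that are continuous on $H$, analytic inside and vanish at infinity, with the supremum norm. The map $1/\Lambda$ sends $H\cup\{\infty\}$ onto a closed disc, so the powers $\Lambda^{-k}$, $k\ge1$, span a dense subspace of $\mathcal A$. A function is called real if it commutes with conjugation.

We construct gains for which $\Delta$ has no zero in $H$.

**Step 1: rate gains of the short sources.** For complex $\theta=(a,g,g')$, put

$$D_\theta=s+a+(g+g'e^{-sM})e^{-sh}.$$

For (SF), the coordinate $g'$ is omitted throughout. Let $\mathcal O$ be the set of $\theta$ for which $D_\theta$ has no zero on $\Re s\ge-\lambda'$.

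For $\theta\in\mathcal O$, the modulus $|D_\theta|$ is comparable to $1+|s|$ on that half-plane, and changing $\theta$ changes $D_\theta$ by a bounded function. So $\mathcal O$ is open, and $\theta\mapsto1/D_\theta\in\mathcal A$ is holomorphic on it.

The point $\theta(a)=(a,\gamma e^{-ah},\gamma'e^{-a(h+M)})$ gives $D_{\theta(a)}(s)=D_*(s+a)$. By Lemma 1 it lies in $\mathcal O$ for $a>\lambda'-\lambda_*$.

Choose $a_0\in(\lambda'-\lambda_*,\alpha)$. Let $I$ be the set of sources with $\tau_i=h$ and $\alpha_i\ge a_0$. The remaining set $J$ is finite, of size $n$. At most two windows give the same $\alpha_i$, so $I$ contains a sequence whose $\alpha_i$ are distinct and tend to $\alpha$.

Take a closed polydisc in $\mathcal O$ centred at $\theta(\alpha)$. Split a tail of the sequence, with all $\alpha_i$ inside the first disc, into infinitely many infinite classes. Give all sources of a class the same real gains $(g,g')$, in such a way that the gains of the classes are dense in the real part of the remaining discs. Give every other source of $I$ the gains of $\theta(\alpha_i)$. The parameters of all $D_i$, $i\in I$, then lie in one compact subset of $\mathcal O$.

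**Lemma 2.** *The functions $1/(\Lambda D_i)$, $i\in I$, span a dense subspace of $\mathcal A$.*

*Proof.* Let a continuous linear functional $\mu$ annihilate them. The function $\Phi(\theta)=\mu(1/(\Lambda D_\theta))$ is holomorphic on $\mathcal O$. For the gains of any one class, its zeros in the variable $a$ accumulate at $\alpha$, so it vanishes for all $a$ in the first disc. By continuity, $\Phi$ vanishes on a real neighbourhood of $\theta(\alpha)$. Hence it vanishes on the component of $\mathcal O$ containing that point.

This component contains $\theta(a)$ for all $a\ge\alpha$. For large $a$ it contains the segment from $\theta(a)$ to $(a,0,0)$, on which $s+a$ dominates the delayed terms. So it contains $(a,0,0)$ for every $a>\lambda'$, and

$$\mu\Big(\frac1{\Lambda\,(s+a)}\Big)=0\qquad(a>\lambda').$$

Differentiation at $a=\lambda'+1$ gives $\mu(\Lambda^{-k})=0$ for $k\ge2$. Since $a/(\Lambda(s+a))\to1/\Lambda$ in $\mathcal A$ as $a\to\infty$, also $\mu(1/\Lambda)=0$. Thus $\mu=0$, and the Hahn–Banach theorem concludes. ∎

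**Step 2: gains of the other sources.** For $j\in J$, take $g_j'=0$ and $g_j<0$. Then $D_j$ has finitely many zeros in $H$. It is increasing on the real line, so at most one of them is real. All are simple: a multiple zero would equal $-\alpha_j-1/\tau_j$ and would require $g_j>0$.

A given point is a zero of $D_j$ for at most one value of $g_j$. We may therefore choose the $g_j$ successively so that $\Pi=\prod_{j\in J}D_j$ has only simple zeros in $H$.

For large $N$, formula (3) for the $N$-th network becomes

$$\frac{\Delta}{\Lambda^{n+1}\prod_{i\in I,\,i\le N}D_i}=\Gamma_N+\frac{e^{-sh}\Pi}{\Lambda^n}\sum_{i\in I,\,i\le N}\frac{c_i}{\Lambda D_i}, \tag{10}$$

where

$$\Gamma_N=\frac{\Pi}{\Lambda^{n+1}}\Big(s+V_N+\sum_{j\in J}\frac{B_j}{D_j}\Big),\qquad V_N=\sum_{i\in I,\,i\le N}\frac{r_i(s+\alpha_i)e^{-s\tau_i^f}}{D_i}.$$

Suppose that, for infinitely many $N$, no gains make $\Delta$ zero-free in $H$. By (1) and Step 1, the $V_N$ are uniformly bounded on $\Re s\ge-\lambda'$. Pass to a subsequence of these $N$ along which the $r_j$, $j\in J$, converge and $V_N$ converges locally uniformly on $\Re s>-\lambda'$.

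For any fixed $(c_j)_{j\in J}$, the function $\Gamma_N$ then converges uniformly on $H$. Its limit $\Gamma$ is real and analytic near $H$, with $\Gamma=1+O(1/|s|)$.

At a zero of $D_j$ in $H$,

$$\Gamma=\Lambda^{-n-1}B_j\prod_{l\in J\setminus\{j\}}D_l .$$

This value is affine in $c_j$ with nonzero slope, and it does not depend on the other queue gains. Take each $c_j$ large in modulus and of suitable sign. Then $\Gamma$ is nonzero at all zeros of $\Pi$ in $H$, and positive at the real ones.

**Step 3: a zero-free target.** On a half-plane $\Re s\ge s_0$ with $s_0$ large, $\log\Gamma=O(1/|s|)$. So $\log\Gamma$ is the Laplace transform of a real function $\ell$ with $e^{-s_0t}\ell\in L^2(0,\infty)$. Put

$$L(s)=\int_0^h\ell(t)e^{-st}dt+e^{-sh}S(1/\Lambda).$$

Here $S$ is a real polynomial with $S(0)=0$, chosen by Lagrange interpolation so that $e^L=\Gamma$ at the zeros of $\Pi$ in $H$. The positivity obtained in Step 2 allows $S$ to be real. By the Riemann–Lebesgue lemma, $L\in\mathcal A$. In particular, $|e^L|$ is bounded away from zero on $H$.

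Consider the real function

$$Y=\frac{e^{sh}\Lambda^n\,(e^L-\Gamma)}{\Pi}.$$

It is analytic near $H$, because the zeros of $\Pi$ in $H$ are simple and cancelled. It also vanishes at infinity in $H$. In the strip $\Re s\le s_0+1$, this follows from $L\to0$ and $\Gamma\to1$. To the right of the strip, it follows from

$$e^{sh}(L-\log\Gamma)=S(1/\Lambda)-\int_0^\infty\ell(t+h)e^{-st}dt\longrightarrow0\qquad(|s|\to\infty).$$

Thus $Y\in\mathcal A$, and $\Gamma+e^{-sh}\Pi\Lambda^{-n}Y=e^L$.

**Step 4: queue gains of the short sources.** By Lemma 2, finite sums $\sum c_i/(\Lambda D_i)$ approximate $Y$ arbitrarily well. Since $Y$ and the $D_i$ are real, the $c_i$ may be replaced by their real parts. Set the remaining $c_i$, $i\in I$, to zero.

The factor $e^{-sh}\Pi\Lambda^{-n}$ is bounded on $H$. Choose the approximation close enough, and then take $N$ large in the subsequence. The right side of (10) then differs from $e^L$ by less than $\inf_H|e^L|$. Hence $\Delta$ has no zero in $H$, contrary to the supposition in Step 2. This proves the following.

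**Theorem 2.** *Under Assumption A, let $\alpha=\liminf\alpha_i$.*

1. *For every $\lambda<\alpha+1/h$ and all sufficiently large $N$, some gains (SF) give the $N$-th network a decay rate at least $\lambda$.*
2. *For fixed $M>0$, the same holds for (SF2) and every $\lambda<\alpha+1/h+1/(h+M)$.*

Under Assumption A we have $\bar\tau\to h$. If moreover $\alpha_i\to\alpha$, then $\bar\alpha\to\alpha$, and the two theorems combine.

**Corollary 1.** *Suppose that Assumption A holds and $\alpha_i\to\alpha$. Let $\sigma_N$ be the supremum of the decay rates of the $N$-th network over a class of laws.*

1. *For (SF), and for the class of all static feedbacks, every limit point of $(\sigma_N-\alpha)h$ lies in $[1,2]$.*
2. *For (SF2), and for the class of all AQMs with memory $M>0$, every limit point lies in $\big[2-\frac Mh,\ 2+\frac{4M}{3h}\big]$.*

*In particular, the constant $2$ in Theorem 1 cannot be lowered.*

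**Remark 2.** These limits do not depend on the long RTTs. In the construction, the loop $D_j$ of each long source has a real zero to the right of $-\alpha_j$. That mode is moved by the short sources, through the shared queue.

## 5 AN EXAMPLE: WHAT QUADRATIC SEPARATION CAN CERTIFY

Take the longest RTT as the time unit, and let $R\ge4$. The family $\mathcal F_R$ consists of the following networks, with any $N\ge2$ and any windows.

- Source 1 has $\tau_1^f=\tau_1^b=\frac12$ and $\rho_1=\frac12$.
- Every other source has $\tau_i^f=\tau_i^b=\frac1{2R}$.

We first recall the design condition of [1] for (SF). Let $X=(\delta x,\delta b)$. The closed loop has $3N$ delay channels, whose signals and delays $(v_k,t_k)$ are

$$(\delta x_i,\tau_i^f),\qquad(\delta b,\tau_i^b),\qquad(\delta x_i,\tau_i).$$

Replace each delayed signal by a free variable $\tilde v_k$, and compute $\dot X$ and $\dot v_k$ from the closed loop equations. Call the gains *certified* if, for some $P\succ0$ and positive scalars $q_{0k},q_{1k}$,

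$$-2\dot X^\top PX+\sum_k\Big[q_{0k}(\tilde v_k^2-v_k^2)+q_{1k}\big((v_k-\tilde v_k)^2-t_k^2\dot v_k^2\big)\Big]>0 \tag{11}$$

for all $(X,\tilde v)\ne0$. This is inequality (7) of [1] with its separator (15)–(16), from which Theorem 2 of that paper is derived.

**Certified gains are bounded.** Let $s=4R$, and let $d_i,d_i^b\in[-1,1]$. In the three channels of source $i$, set $\tilde v_k$ equal to $v_k$, $d_i^bv_k$ and $d_iv_k$ respectively.

Every $t_k$ satisfies $st_k\ge2$. So a nonzero solution of $\dot X=sX$ would make the left side of (11) negative. Therefore the determinant

$$\prod_i(s+\alpha_i+g_id_i)\cdot\Big(s+\sum_i\frac{r_i(s+\alpha_i)+c_id_i^b}{s+\alpha_i+g_id_i}\Big),$$

a polynomial in $(d,d^b)$, has no zero on the cube. It is positive at the centre, hence on the whole cube.

By (1), both $\alpha_i$ and $r=\sum r_i$ are at most $R$. The choice $d=0$, $d_i^b=-\operatorname{sign}c_i$ gives $\sum|c_i|/(s+\alpha_i)<s+r$. The choice $d^b=0$, $d_j=-\operatorname{sign}g_j$, with the other $d_i$ zero, gives $|g_j|(s+r-r_j)<(s+\alpha_j)(s+r)$. Thus

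$$\sum_i|c_i|\le25R^2,\qquad\max_i|g_i|\le7R. \tag{12}$$

**Bounded gains are slow.** We claim that $\sigma-2\ln R$ is bounded above over all $R\ge4$, all networks in $\mathcal F_R$ and all gains satisfying (12).

Otherwise there is a sequence along which it tends to infinity. Choose $m\to\infty$ so slowly that $\Omega=mR$ satisfies

$$\sigma>2\ln(4\Omega)+1. \tag{13}$$

Put $w=e^{-s/2}$ and $U=s+\sum_{i\ge2}B_i/D_i$. By (3),

$$\frac{\Delta}{(s+\alpha_1)\,U\prod_{i\ge2}D_i}=1+\frac w{2U}+\frac{g_1+c_1/U}{s+\alpha_1}\,w^2. \tag{14}$$

We compare the right side with the polynomial $1+a_1w+a_2w^2$, where

$$a_1=\frac1{2\mathrm i\Omega},\qquad a_2=\frac{g_1+c_1/(\mathrm i\Omega)}{\mathrm i\Omega}.$$

Let $w_*$ be a root of least modulus. The polynomial factors as $(1-w/w_*)(1-\xi w/w_*)$ with $|\xi|\le1$. Hence $|a_1w_*|\le2$ and $|a_2w_*^2|\le1$. In particular $|w_*|\le4\Omega$. Also $|w_*|\ge1$ eventually, because $a_1,a_2\to0$ by (12).

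Choose $s_*$ with $e^{-s_*/2}=w_*$ and $|\Im s_*-\Omega|\le2\pi$. Then $-2\ln(4\Omega)\le\Re s_*\le0$.

On the disc $|s-s_*|\le1$ we have $s=\mathrm i\Omega(1+o(1))$. Since $R\ge4$, for $0\le t\le1/R$ we also have

$$|e^{-st}|\le e^{1/4}(4mR)^{2/R}\le4e^{1/4}\sqrt m .$$

By (1) and (12), it follows that $D_i=\mathrm i\Omega(1+o(1))$ uniformly in $i\ge2$, and that

$$\sum_{i\ge2}|B_i/D_i|=O(R\sqrt m)=o(\Omega).$$

So $U=\mathrm i\Omega(1+o(1))$. The gains are real, so $|g_1+c_1/(\mathrm i\Omega)|\ge|c_1|/\Omega$. The two coefficients in (14) are therefore $a_1(1+o(1))$ and $a_2(1+o(1))$.

With $\zeta=s-s_*$, the right side of (14) equals

$$(1-e^{-\zeta/2})(1-\xi e^{-\zeta/2})+o(1)$$

uniformly on $|\zeta|\le1$. Along a subsequence $\xi$ converges. The limit function vanishes at $\zeta=0$ but not identically. By Hurwitz's theorem, $\Delta$ eventually has a zero in the disc. This contradicts (13) and proves the claim.

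Finally, give the short sources distinct windows in $[10,20]$ and keep the window of source 1 fixed. Then Assumption A holds with $h=1/R$ and $\alpha>0$, so Theorem 2 applies with $\lambda=R$. Restoring the time unit gives the last result.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for every $R\ge4$.*

1. *On every network in $\mathcal F_R$, all certified gains (SF) have*
$$\sigma\le\frac{2\ln R+C_0}{\tau_{\max}}.$$
2. *On some networks in $\mathcal F_R$, with $N$ large enough, there are gains (SF) with*
$$\sigma\ge\frac R{\tau_{\max}}.$$

**Remark 3.** The first statement holds whichever solver is used for the bilinear inequality of [1]. It concerns that separator only: richer LMI hierarchies are asymptotically exact for a given single-delay system [17]. The proof also shows that, for large $R$, the fast gains must violate (12). We claim no robustness for them.

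## 6 CONCLUSION

For the linearized router model of [1], we have bounded the decay rate of every linear AQM with finite memory. With many short sources of distinct rates, the two-gain law reaches the order of this bound, which is the inverse of the shortest RTT. One more sample per source makes the constant exact in the limit of a short lag. On the example of Section 5, the quadratic separation condition reaches only the logarithm of the attainable rate.

Three questions are not settled here: the exact constant in $[1,2]$ for the two-gain law, the number of short sources needed, and the best rate when few sources have widely spread RTTs.
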